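\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\slab}{\mathrm{sl}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{\textsc{Private covariance estimation under contamination: optimal rates from bounded influence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a $d$-dimensional Gaussian covariance matrix in spectral norm takes of order $d$ observations when a constant fraction of them may be corrupted, and of order $d^{3/2}$ when the estimate must be differentially private. The procedures known to meet both requirements use of order $d^2$ observations. We show that $d^{3/2}$ suffice. For well-conditioned matrices, the minimax rate under $\mu$-Gaussian differential privacy with a fraction $\eta$ of adversarial outliers is $\eta+\sqrt{d/n}+d^{3/2}/(n\mu)$, with no logarithmic factors. Under $(\varepsilon,\delta)$-differential privacy we obtain the corresponding upper bound with no prior information on the matrix, for any contamination level below one half and for elliptical laws without moments. Following Avella-Medina, we calibrate the noise with the influence function of a robust estimator. The main step is the construction of scatter functionals whose spectral bias does not grow with the dimension and whose sensitivity in Frobenius norm is only of order $d/n$.
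\end{abstract}

\section{Introduction}

Differential privacy has become the standard formal guarantee for statistics computed from personal records. A curator releases a randomized answer whose distribution barely depends on any single record, and the analyst never sees the data. The analyst therefore cannot look for gross errors, and a private procedure has to deal with them by itself. A basic question is whether protection against outliers raises the statistical price of privacy.

For Gaussian means, and for covariance matrices in Frobenius norm, it essentially does not (Liu et al., 2022; Hopkins et al., 2023). The answer has been missing for covariance matrices in spectral norm. Here one asks for
\begin{equation}\label{loss}
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\alpha,
\end{equation}
so that the variance of every linear combination is estimated with relative error $\alpha$. This is the guarantee needed for whitening and for principal components. For constant $\alpha$, robustness alone requires a sample size of order $d$ (Chen et al., 2018). Privacy alone requires order $d^{3/2}$, up to logarithms (Brown et al., 2023; Narayanan, 2023). To our knowledge, all estimators known to be both private and resistant to a constant fraction of outliers require at least order $d^2$. This paper closes the gap between $d^{3/2}$ and $d^2$.

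\subsection{Our contribution}

Avella-Medina (2021) bounds the sensitivity of a robust M-estimator by integrating its influence function along the segment between two data sets, and then adds Gaussian noise of that size. This route suits the spectral norm. A Gaussian matrix has spectral norm smaller than its Frobenius norm by a factor of order $\sqrt d$, so a Frobenius sensitivity of order $d/n$ leads to a spectral error of order $d^{3/2}/n$. What is missing is an estimator to which the idea can be applied. The usual M-estimators of scatter have breakdown point at most $1/d$ (D\"umbgen and Tyler, 2005), and depth-based estimators come with no such sensitivity bound. Our results are as follows.

\begin{enumerate}
\item[(a)] We construct two functionals that fit a quadratic form to robust estimates of directional scale. Their spectral bias is free of the dimension, and their Lipschitz constants in Frobenius norm are $20d$ and $11d$. The second is equivariant under all nonsingular linear maps (Propositions \ref{prop:T} and \ref{prop:S}).
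\item[(b)] For well-conditioned Gaussian covariance matrices, we show that the minimax rate under $\mu$-Gaussian differential privacy and $\eta$-contamination is
\[
\min\Big\{1,\ \eta+\sqrt{d/n}+\frac{d^{3/2}}{n\mu}\Big\}.
\]
The costs of robustness and privacy thus simply add. The estimator does not need to know $\eta$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item[(c)] Under $(\varepsilon,\delta)$-differential privacy we remove all prior bounds on $\Sigma$. For $\log(1/\delta)\le d$, the guarantee \eqref{loss} holds with
\[
n=O\Big(\frac d{\alpha^2}+\frac{d^{3/2}\sqrt{\log(1/\delta)}}{\alpha\varepsilon}\Big)
\]
observations, a fraction of order $\alpha$ of which may be outliers. The result covers elliptical laws without moments, and a variant covers all laws of bounded kurtosis (Theorem \ref{thm:main} and Corollary \ref{cor:kurt}).
\end{enumerate}

\subsection{Related work}

Private covariance estimators with dimension dependence $d^{3/2}$ perturb a clipped or reweighted sample covariance matrix (Dwork et al., 2014; Kamath et al., 2019; Brown et al., 2023). They are not designed for a constant fraction of outliers. Clean standardized observations have length about $\sqrt d$, so a fraction $\eta$ of outliers of that length survives clipping and can add about $\eta d$ to one eigenvalue.

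Estimators that are both robust and private have been obtained from stabilized convex relaxations (Kothari et al., 2022; Alabi et al., 2023), by aggregation over subsamples (Ashtiani and Liaw, 2022), and from the exponential mechanism (Liu et al., 2022; Hopkins et al., 2023; Asi et al., 2023). All of them use at least order $d^2$ observations. Their main target is the Frobenius norm, for which $d^2$ is necessary, but their bounds do not fall below $d^2$ when only \eqref{loss} is wanted. The analysis of the exponential mechanism, for instance, pays for a volume ratio in dimension $d(d+1)/2$. On the other side, lower bounds of order $d^{3/2}$ for clean data are due to Kamath et al.\ (2022) and Narayanan (2023). Our lower bound is not new in substance. We prove it in order to have a version for Gaussian differential privacy without logarithms. The sensitivity of robust estimators of a mean has recently been studied by Iverson et al.\ (2026).

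Several ingredients are borrowed. Fitting a scatter matrix to robust scales of projections goes back to Maronna et al.\ (1992). We smooth a maximum as in Nesterov (2005), and our determinant penalty is that of John's ellipsoid. Euclidean potentials also drive the iterative query release methods of Gupta et al.\ (2012). Private refinement over shrinking balls appears in Kamath et al.\ (2019) and Biswas et al.\ (2020). Releasing a matrix through Gaussian samples is due to Alabi et al.\ (2023). Testing stability before release is due to Dwork and Lei (2009), and Asi et al.\ (2025) develop such tests for M-estimators. The new elements are the two functionals and the bounds on their influence.

\subsection{Organization of the paper}

Section 2 collects background. Section 3 treats well-conditioned matrices and determines the minimax rate. Section 4 reduces the general case to this one, and Section 5 discusses limitations. All proofs are in the Appendix.

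\textit{Notation:} Throughout $d\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symmetric matrices with $\|\cdot\|_F$ form a Euclidean space $\mathcal S$ of dimension $p=d(d+1)/2$. We put $A[u]=u^TAu$. The uniform probability on the unit sphere is $\sigma$, and $\|f\|_\infty$ is the supremum of $|f|$ on that sphere. We take $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and a failure probability $\tau\in(0,1)$, and set
\[
q=d+\log(1/\tau),\qquad \ell=\log(2/\delta).
\]
The constant $C$ may change between occurrences. It never depends on $d,n,\eta,\mu,\varepsilon,\delta,\tau$ or $\Sigma$.

\section{Preliminaries}

\subsection{Differential privacy}

Two data sets $\cD,\cD'\in(\RR^d)^n$ are neighbors if they differ in one record.

\begin{definition}
A randomized map $\mathcal A$ is \emph{$(\varepsilon,\delta)$-differentially private} if $\PP(\mathcal A(\cD)\in\mathcal O)\le e^\varepsilon\PP(\mathcal A(\cD')\in\mathcal O)+\delta$ for all neighbors and all events $\mathcal O$. It is \emph{$\mu$-Gaussian differentially private} ($\mu$-GDP) if, for all neighbors, the laws of $\mathcal A(\cD)$ and $\mathcal A(\cD')$ are the images of $N(0,1)$ and $N(\mu,1)$ under a common Markov kernel.
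\end{definition}

We use three standard facts (Dwork and Roth, 2014; Dong et al., 2022).
\begin{enumerate}
\item[(P1)] If a statistic with values in a Euclidean space moves by at most $\Delta$ between neighbors, then adding $\Delta/\mu$ times a standard Gaussian vector is $\mu$-GDP.
\item[(P2)] An adaptive composition of $\mu_j$-GDP maps is $(\sum_j\mu_j^2)^{1/2}$-GDP. For $(\varepsilon,\delta)$-differential privacy the parameters add. Post-processing preserves both notions.
\item[(P3)] A $\mu$-GDP map is $(\mu^2/2+\mu\sqrt{2x},e^{-x})$-differentially private for every $x>0$.
\end{enumerate}

\subsection{Robust statistics}

\begin{definition}
An \emph{$\eta$-contaminated sample} from $F$ is obtained by drawing $n$ independent observations from $F$ and letting an adversary, who sees them and may randomize, replace at most $\eta n$ of them. The empirical distributions before and after replacement are $F_n$ and $G_n$.
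\end{definition}

We compare distributions through the slab discrepancy
\[
\|G-F\|_\slab=\sup_{u\in\RR^d}|G(E_u)-F(E_u)|,\qquad E_u=\{x:|u^Tx|>1\}.
\]
The sets $E_u$ have VC dimension $O(d)$. By the uniform and relative deviation inequalities for such classes (Boucheron et al., 2005, Sections 3 and 5), with probability at least $1-\tau$ we have both
\begin{equation}\label{VC}
\begin{gathered}
\|F_n-F\|_\slab\le C\sqrt{q/n},\\
|F_n(E_u)-F(E_u)|\le C\big\{\sqrt{F(E_u)v_n}+v_n\big\}\quad\text{for all }u,
\end{gathered}
\end{equation}
where $v_n=q\log(en)/n$. Moreover $\|G_n-F_n\|_\slab\le\eta$. These statements are unaffected by a nonsingular linear transformation of the data, even one chosen after seeing them.

The influence function of a functional at $G$ is its derivative in the direction of a point mass, and the gross-error sensitivity is the supremum of its norm. Neighboring data sets are at total variation distance $d_{TV}\le1/n$. Hence a bound on the derivative along the segment that joins them gives a sensitivity bound of order $1/n$. This is the argument of Avella-Medina (2021, Appendix B), and we apply it to each of our three functionals.

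\section{Differentially private estimation}

\subsection{Assumptions}

\begin{condition}\label{c:ell}
The matrix $\Sigma$ is positive definite. For $X\sim F$ and every $u\ne0$, the variable $u^TX/\Sigma[u]^{1/2}$ has one and the same known distribution $H$, which has no atom at zero.
\end{condition}

\begin{condition}\label{c:K}
We have $K^{-1}I\preceq\Sigma\preceq KI$ for a known constant $K\ge1$.
\end{condition}

Condition \ref{c:ell} holds for $N(0,\Sigma)$ and for other centered elliptical families, such as the multivariate Cauchy. Condition \ref{c:K} is removed in Section 4. The conditions are used only for accuracy. Our privacy guarantees hold for all data sets.

\subsection{A general construction}

Let $f$ be a continuous function on the sphere, to be thought of as a robust estimate of $u\mapsto\Sigma[u]$. For a center $B\in\mathcal S$ and a radius $r>0$ define
\begin{equation}\label{T}
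T_{B,r}(f)=\argmin_{A\in\mathcal S}\Big\{\log\int\cosh\Big(\frac{40d}{r}\big(A[u]-f(u)\big)\Big)\dd\sigma(u)+\frac{\|A-B\|_F^2}{2r^2}\Big\}.
\end{equation}
The objective is smooth and strongly convex, so the minimizer exists and is unique.

\begin{proposition}\label{prop:T}
For all continuous $f$ and $f'$:
\begin{enumerate}
\item[(i)] $\|T_{B,r}(f)-T_{B,r}(f')\|_F\le20d\,\|f-f'\|_\infty$;
\item[(ii)] if $\Sigma\in\mathcal S$ and $\|B-\Sigma\|\le r$, then $\|T_{B,r}(f)-\Sigma\|\le4\|f-\Sigma[\cdot]\|_\infty+r/8$.
\end{enumerate}
\end{proposition}

The Jacobian of the estimating equation for \eqref{T} is bounded below for every input, as Avella-Medina's argument requires. Bounding its inverse and the perturbation of the equation separately would, however, give a constant of order $d^2$ in (i). We obtain $d$ because both are covariances under the same distribution, so that the objective is strongly curved in every direction in which the data can push strongly.

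Now let $f_\cD$ be a statistic with $\|f_\cD-f_{\cD'}\|_\infty\le\Delta$ for all neighbors. Put
\[
\omega=\frac{480\,d\sqrt q\,\Delta}{\mu},\qquad r_j=2^{-j}K,\qquad J=\min\{j\ge0:r_j<2\omega\},\qquad \mu_j=(2/3)^{J-j}\mu .
\]
Start from $B_0=0$. For $j=0,\dots,J-1$ compute
\begin{equation}\label{mech}
\tilde B_{j+1}=T_{B_j,r_j}(f_\cD)+\frac{20d\Delta}{\mu_j}Z_j,
\end{equation}
where the $Z_j$ are independent standard Gaussian vectors in $\mathcal S$. Set $B_{j+1}=\tilde B_{j+1}$ if $\|\tilde B_{j+1}-B_j\|\le2r_j$, and $B_{j+1}=B_j$ otherwise. The output is $B_J$.

\begin{theorem}\label{thm:general}
The estimator $B_J$ is $\mu$-GDP. There is an event of probability at least $1-\tau$, depending only on the $Z_j$, on which
\[
\|B_J-\Sigma\|\le80\|f_\cD-\Sigma[\cdot]\|_\infty+10\omega
\]
for every data set $\cD$ and every $\Sigma\in\mathcal S$ with $\|\Sigma\|\le K$.
\end{theorem}

Theorem \ref{thm:general} reduces the problem to finding a univariate variance estimator with bounded influence.

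\subsection{Examples}

\subsubsection*{Example 1: Gaussian and elliptical models}

Assume Conditions \ref{c:ell} and \ref{c:K}. Let
\[
\rho(t)=\frac{t^2}{1+t^2},\qquad \varphi(v)=\int\rho(\sqrt v\,z)\dd H(z).
\]
Then $\varphi'(v)=\int z^2(1+vz^2)^{-2}\dd H(z)\ge\varphi'(K)>0$ on $[K^{-1},K]$. With $\Pi$ the projection onto $[\varphi(K^{-1}),\varphi(K)]$, put
\[
f_\cD(u)=\varphi^{-1}\Big(\Pi\int\rho(u^Tx)\dd G_n(x)\Big).
\]
Replacing $G_n$ by $F$ gives exactly $\Sigma[u]$. The function $x\mapsto\rho(u^Tx)$ takes values in $[0,1]$ and is a mixture of indicators of the sets $E_{tu}$, $t>0$. Therefore we may take
\begin{equation}\label{ex1}
\Delta=\frac1{n\varphi'(K)},\qquad\text{and}\qquad\|f_\cD-\Sigma[\cdot]\|_\infty\le\frac{\|G_n-F\|_\slab}{\varphi'(K)} .
\end{equation}

\subsubsection*{Example 2: Distributions with bounded kurtosis}

Let $\Sigma=\EE XX^T$ satisfy Condition \ref{c:K}, and in place of Condition \ref{c:ell} assume that
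\begin{equation}\label{kurt}
\EE(u^TX)^4\le L\,\Sigma[u]^2\quad\text{for all }u .
\end{equation}
For $\alpha\in(0,1]$ put
\[
f_\cD(u)=\int\min\{(u^Tx)^2,1/\alpha\}\dd G_n(x)=\int_0^{1/\alpha}G_n\big((u^Tx)^2>t\big)\dd t .
\]
We may take $\Delta=1/(\alpha n)$. The truncation bias is at most $\alpha\EE(u^TX)^4\le\alpha LK^2$, and $F((u^Tx)^2>t)\le\min\{1,LK^2/t^2\}$. Integrating the second inequality of \eqref{VC} over $t$ gives, with $C=C(K,L)$,
\begin{equation}\label{ex2}
\|f_\cD-\Sigma[\cdot]\|_\infty\le C\Big\{\alpha+\frac{\eta+v_n}\alpha+\sqrt{v_n}\log(e/\alpha)\Big\}.
\end{equation}

\subsection{Convergence rates}

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{c:ell} and \ref{c:K}, and use the statistic of Example 1. Then $B_J$ is $\mu$-GDP. For every $\eta$ and every $\eta$-contaminated sample from $F$, with probability at least $1-2\tau$,
\[
\|B_J-\Sigma\|\le C\min\Big\{1,\ \eta+\sqrt{\frac qn}+\frac{d\sqrt q}{n\mu}\Big\},\qquad C=C(H,K).
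\]
\end{theorem}

For fixed $\tau$ the quantity $q$ is of order $d$, and the next result shows that no term can be improved.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\mu\le1$, $\eta\in[0,1]$, and let $\hat\Sigma$ be a $\mu$-GDP estimator. Then for some $\Sigma$ with $I/2\preceq\Sigma\preceq2I$ and some $\eta$-contaminated sample from $N(0,\Sigma)$,
\[
\PP\Big(\|\hat\Sigma-\Sigma\|\ge c\min\Big\{1,\ \eta+\sqrt{\frac dn}+\frac{d^{3/2}}{n\mu}\Big\}\Big)\ge c .
\]
\end{theorem}

\section{Estimation without prior bounds}

To remove Condition \ref{c:K} we need a robust and private pilot estimate within a constant factor of $\Sigma$. No center $B$ is available, so we use an equivariant functional.

\subsection{M-estimators of scale and their gross-error sensitivity}

\begin{condition}\label{c:spread}
The matrix $\Sigma$ is positive definite, and there are known constants $a\ge1$, $b\in(0,1)$, $\eta_0\ge0$ and $\kappa>0$ such that, whenever $\Sigma[u]=1$,
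\[
F(|u^Tx|>1/a)\ge b+\eta_0+2\kappa,\qquad F(|u^Tx|>a)\le b-\eta_0-2\kappa .
\]
\end{condition}

Condition \ref{c:ell} implies Condition \ref{c:spread} for every $\eta_0<1/2$, with $b=1/2$, $\kappa=(1/2-\eta_0)/4$ and $a=a(H,\eta_0)$ large. By the Paley--Zygmund and Markov inequalities, \eqref{kurt} implies it with $b=1/(4L)$, $\eta_0=1/(16L)$, $\kappa=1/(32L)$ and $a=\sqrt{8L}$.

If $G(u^Tx\ne0)>b$, define the M-scale $s_G(u)>0$ and its Jacobian $M_G(u)$ by
\[
\int\rho\Big(\frac{u^Tx}{s_G(u)}\Big)\dd G(x)=b,\qquad M_G(u)=2\int\{\rho(1-\rho)\}\Big(\frac{u^Tx}{s_G(u)}\Big)\dd G(x).
\]
Otherwise put $M_G(u)=0$. Let $M(G)=\inf_{u\ne0}M_G(u)$. The influence function of $\log s_G(u)$ is $\{\rho(u^Tx/s_G(u))-b\}/M_G(u)$. Thus $1/M(G)$ bounds the gross-error sensitivity in all directions at once.

\begin{proposition}\label{prop:M}
For all distributions $G$ and $G'$:
\begin{enumerate}
\item[(i)] $|M(G)-M(G')|\le\frac52d_{TV}(G,G')$;
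\item[(ii)] if $M(G)>0$ and $d_{TV}(G,G')\le M(G)/5$, then $M(G')>0$ and
\[\|\log s_G-\log s_{G'}\|_\infty\le2d_{TV}(G,G')/M(G);\]
\item[(iii)] if Condition \ref{c:spread} holds and $\|G-F\|_\slab\le\eta_0+\kappa$, then $M(G)\ge\kappa^2/a^4$ and $\sqrt\kappa/a\le s_G(u)/\Sigma[u]^{1/2}\le a/\sqrt\kappa$ for all $u\ne0$.
\end{enumerate}
\end{proposition}

By (i), a bound on the empirical gross-error sensitivity can be checked privately and need not be assumed.

\subsection{An equivariant pilot estimator}

Call $s$ a \emph{gauge} if it is positive and continuous on $\RR^d\setminus\{0\}$ and $s(tu)=|t|s(u)$. If $M(G)>0$, then $s_G$ is a gauge, being the root of a jointly continuous and strictly monotone equation. For a gauge $s$, let $S(s)$ minimize over positive definite $A$ the function
\begin{equation}\label{Lambda}
\Lambda_s(A)=-\log\det A+2d\left(\frac{\int A[u]^ds(u)^{-3d}\dd\sigma}{\int s(u)^{-d}\dd\sigma}\right)^{1/d}+\log\int A[u]^{-d}s(u)^d\dd\sigma .
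\end{equation}
The last two terms penalize directions in which $A[u]/s(u)^2$ is too large or too small. The determinant supplies the curvature that the quadratic penalty supplied in \eqref{T}, and it needs no center. We measure changes by the invariant distance $\dist(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F$.

\begin{proposition}\label{prop:S}
For every gauge $s$ the minimizer $S(s)$ exists and is unique. Moreover:
\begin{enumerate}
\item[(i)] $S(s(R^T\cdot))=RS(s)R^T$ for every nonsingular $R$;
\item[(ii)] if $e^{-\beta}\le s(u)/\Sigma[u]^{1/2}\le e^\beta$ for all $u\neq0$, then $e^{-C_0(1+\beta)}\Sigma\preceq S(s)\preceq e^{C_0(1+\beta)}\Sigma$, where $C_0$ is universal;
\item[(iii)] $\dist(S(s),S(s'))\le11d\,\|\log s-\log s'\|_\infty$ for all gauges $s$ and $s'$.
\end{enumerate}
\end{proposition}

Put $M_0=\kappa^2/(2a^4)$ and $m=\lceil48q\rceil$. The pilot has two steps.
\begin{enumerate}
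\item Draw a Laplace variable $\zeta$ with scale $10/(n\varepsilon)$. The test passes if $M(G_n)+\zeta\ge3M_0/2$. If it fails, or if $M(G_n)=0$, output the failure symbol $\perp$.
\item Otherwise draw $Y_1,\dots,Y_m$ independently from $N(0,S(s_{G_n}))$ and output $W=m^{-1}\sum_iY_iY_i^T$.
\end{enumerate}

\begin{theorem}\label{thm:pilot}
There are constants $C_1$ and $K$, depending only on $a$ and $\kappa$, such that if
\begin{equation}\label{size}
n\ge C_1\,\frac{d\sqrt{q\ell}+d\ell+q}{\varepsilon},
\end{equation}
then the pilot is $(\varepsilon/2,\delta/2)$-differentially private. Suppose also that Condition \ref{c:spread} holds and that $\eta\le\eta_0$. Then for every $\eta$-contaminated sample from $F$, with probability at least $1-4\tau$, the inequalities \eqref{VC} hold and the pilot outputs a matrix with $K^{-1}\Sigma\preceq W\preceq K\Sigma$.
\end{theorem}

\subsection{Convergence rates}

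The final estimator runs the pilot and stops if it returns $\perp$. Otherwise it applies \eqref{mech} to the records $W^{-1/2}x_i$, with the constant $K$ of Theorem \ref{thm:pilot} and $\mu=\varepsilon/(5\sqrt\ell)$. It returns $\hat\Sigma=W^{1/2}B_JW^{1/2}$.

\begin{theorem}\label{thm:main}
Fix $H$ and $\eta_0<1/2$, use the statistic of Example 1, and assume \eqref{size}. Then $\hat\Sigma$ is $(\varepsilon,\delta)$-differentially private. Under Condition \ref{c:ell}, for every $\eta\le\eta_0$ and every $\eta$-contaminated sample from $F$, with probability at least $1-5\tau$,
\[
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\Big\{\eta+\sqrt{\frac qn}+\frac{d\sqrt{q\log(2/\delta)}}{n\varepsilon}\Big\},\qquad C=C(H,\eta_0).
\]
\end{theorem}

For polynomially small $\delta$, the resulting sample size agrees up to logarithmic factors with the lower bound $\tilde\Omega(d/\alpha^2+d^{3/2}/(\alpha\varepsilon))$ that Narayanan (2023) proved for clean Gaussian data. The exponent $3/2$ persists without elliptical symmetry.

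\begin{corollary}\label{cor:kurt}
Fix $L\ge1$ and $\alpha\in(0,1]$, use the statistic of Example 2, and assume \eqref{size}. Then $\hat\Sigma$ is $(\varepsilon,\delta)$-differentially private. Suppose that $\Sigma=\EE XX^T$ is nonsingular, that \eqref{kurt} holds, that $\eta\le\min\{\alpha^2,1/(16L)\}$, and that
\[
n\ge\frac{q\log(en)\log^2(e/\alpha)}{\alpha^2}+\frac{d\sqrt{q\ell}}{\alpha^2\varepsilon}.
\]
Then $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C(L)\alpha$ with probability at least $1-5\tau$.
\end{corollary}

\begin{remark}
Gaussian data with unknown mean can be reduced to the centered case through the differences $(x_{2i}-x_{2i-1})/\sqrt2$. This preserves the neighbor relation, halves $n$ and at most doubles $\eta$. Theorem \ref{thm:main} then applies for any $\eta_0<1/4$.
\end{remark}

\section{Concluding remarks}

Resistance to outliers does not raise the order of the privacy cost of spectral covariance estimation. The proof shows that Gaussian noise calibrated by an influence function remains effective in high dimensions, once the estimator is designed with the dimension in mind.

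Three limitations should be stated. First, the rate is exact up to constants under Gaussian differential privacy, but we have not determined the exact dependence on $\delta$ in Theorem \ref{thm:main}. Second, the constants have not been optimized and the procedures have not been tested numerically. Third, we do not claim a polynomial-time implementation. One is unlikely to exist in this range of sample sizes, since statistical query lower bounds indicate that efficient robust estimation in spectral norm needs nearly $d^2$ observations even without privacy (Diakonikolas et al., 2017).

\appendix
\section{Appendix: proof of main results}

The proofs below use Propositions \ref{prop:T}--\ref{prop:S}, which are established in Appendix B. We also use the following fact (Davidson and Szarek, 2001, Theorem II.13). If $\Gamma$ is an $m\times d$ matrix of independent standard normal variables and $m\ge d$, then each of the bounds
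\begin{equation}\label{DS}
s_{\max}(\Gamma)\le\sqrt m+\sqrt d+\sqrt{2x},\qquad s_{\min}(\Gamma)\ge\sqrt m-\sqrt d-\sqrt{2x}
\end{equation}
on its singular values holds with probability at least $1-e^{-x}$. A standard Gaussian vector $Z$ in $\mathcal S$ has the law of $(\Gamma+\Gamma^T)/2$ with $m=d$. Hence $\|Z\|\le2\sqrt d+\sqrt{2x}$ with probability at least $1-e^{-x}$.

\subsection*{Proof of Theorem \ref{thm:general}}
\begin{proof}
Given $B_j$, step \eqref{mech} is $\mu_j$-GDP by Proposition \ref{prop:T}(i) and (P1). Since $\sum_j\mu_j^2\le\mu^2\sum_{i\ge1}(4/9)^i\le\mu^2$, privacy follows from (P2).

If $J=0$, the error is at most $K<2\omega$. Let $J\ge1$, so that $\omega\le r_J<2\omega$, and write $i=J-j\ge1$. Take $x=\log(1/\tau)+i$ in the bound on $\|Z_j\|$. With probability at least $1-\tau\sum_{i\geq1}e^{-i}\ge1-\tau$, we have for all $j<J$
\[
\|Z_j\|\le\sqrt{6(q+i)}\le3\sqrt{qi}.
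\]
As $\sqrt i\,(3/2)^i\le2^i$, the noise in \eqref{mech} then has spectral norm at most $2^i\omega/8\le r_j/8$.

Let $e_0=\|f_\cD-\Sigma[\cdot]\|_\infty$, and let $j_*$ be the first index such that $r_j<16e_0$ or $j=J$. We claim that $\|B_j-\Sigma\|\le r_j$ for $j\le j_*$. This holds for $j=0$. If it holds for some $j<j_*$, then Proposition \ref{prop:T}(ii) gives
\[
\|\tilde B_{j+1}-\Sigma\|\le4e_0+r_j/8+r_j/8\le r_j/2=r_{j+1}.
\]
In particular $\|\tilde B_{j+1}-B_j\|\le2r_j$, so the update is accepted and the claim follows. The steps after $j_*$ move the iterate by at most $\sum_{j\ge j_*}2r_j=4r_{j_*}$ in total. Therefore $\|B_J-\Sigma\|\le5r_{j_*}\le5\max\{16e_0,2\omega\}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Insert \eqref{ex1} into Theorem \ref{thm:general} and use $\|G_n-F\|_\slab\le\eta+C\sqrt{q/n}$, which holds on the event \eqref{VC}. The constant bound holds because $\|B_J\|\le\sum_j2r_j\le4K$.
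\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We first treat the contamination term. Let $\Sigma_1=I+(\eta/2)e_1e_1^T$. By Pinsker's inequality, $N(0,I)$ and $N(0,\Sigma_1)$ are at total variation distance at most $\eta/4$. Couple the two samples optimally, record by record. By Markov's inequality they differ in at most $\eta n$ records with probability at least $3/4$. On that event the adversary turns the sample from $N(0,\Sigma_1)$ into the other one. Hence under one of the two matrices the error is at least $\eta/4$ with probability at least $3/8$.

For the other terms we use clean data and combine the van Trees argument (Gill and Levit, 1995) with a bound on the score, in the spirit of Cai et al.\ (2023). Put
\[
r=\tfrac12\min\big\{1,\max\{\sqrt{d/n},\,d^{3/2}/(n\mu)\}\big\}.
\]
Let $\phi$ be the standard Gaussian density on $\mathcal S$ and $\chi(V)=\min\{1,(4-\|V\|/\sqrt d)_+\}$. The function $\chi$ is $d^{-1/2}$-Lipschitz, and $\int\phi\chi^2\ge\PP(\|Z\|\le3\sqrt d)\ge1/2$. Let $V$ have density proportional to $\phi\chi^2$. The trace of its Fisher information is at most
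\[
8\int\|\nabla(\chi\sqrt\phi)\|_F^2\le4p+16/d\le7p .
\]
Let $\theta=rV/(4\sqrt d)$, with density $\pi$, and let $\Sigma=I+\theta$. Then $\|\theta\|\le r\le1/2$ and $\EE\|\nabla\log\pi(\theta)\|_F^2\le112pd/r^2\le121d^3/r^2$.

Let $Y$ be the Frobenius projection of $\hat\Sigma-I$ onto $\{A\in\mathcal S:\|A\|\le r\}$. The score of the $i$th record is $U_i=\frac12(\Sigma^{-1}X_iX_i^T\Sigma^{-1}-\Sigma^{-1})$. It is centered given $\theta$, and
\begin{equation}\label{score}
\EE_\theta\langle A,U_i\rangle^2=\tfrac12\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F^2\le2\|A\|_F^2\quad\text{for }A\in\mathcal S .
\end{equation}
Write $U=\sum_iU_i$. Since $Y$ is bounded, $\theta\mapsto\EE_\theta Y$ is smooth with divergence $\EE_\theta\langle Y,U\rangle$. The density $\pi$ is Lipschitz with compact support, so integration by parts gives
\[
p=\EE\langle Y-\theta,\,U+\nabla\log\pi(\theta)\rangle .
\]
With $\bar U=\EE[U\mid Y,\theta]$, the Cauchy--Schwarz inequality yields
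\begin{equation}\label{vT}
p\le(\EE\|Y-\theta\|_F^2)^{1/2}\big\{(\EE\|\bar U\|_F^2)^{1/2}+11d^{3/2}/r\big\}.
\end{equation}

By \eqref{score} we have $\EE\|\bar U\|_F^2\le2np$. For a second bound fix $\theta$. By \eqref{score} and Cauchy--Schwarz, $\|\EE_\theta[U_i\mid Y]\|_F^2\le2\chi^2(P_{X_i|Y}\,\|\,P_{X_i})$, where $\chi^2(\cdot\|\cdot)$ is the chi-square divergence. The mean of this divergence equals $\EE_\theta\chi^2(P_{Y|X_i}\|P_Y)$. The laws $P_{Y|X_i}$ and $P_Y$ are mixtures, with common weights, of output laws on neighboring data sets. By joint convexity and data processing their divergence is at most $e^{\mu^2}-1\le2\mu^2$. Summing over $i$ gives $(\EE\|\bar U\|_F^2)^{1/2}\le2n\mu$. Altogether
\[
(\EE\|\bar U\|_F^2)^{1/2}\le2\min\{d\sqrt n,n\mu\}\le d^{3/2}/r .
\]
Since $p\ge d^2/2$, \eqref{vT} gives $\EE\|Y-\theta\|_F^2\ge dr^2/24^2$. Also $\|Y-\theta\|_F^2\le4dr^2$ always. Thus $\|Y-\theta\|_F\ge r\sqrt d/48$ with probability at least $1/3072$, and this remains true conditionally on some value of $\theta$. Finally $\|\hat\Sigma-\Sigma\|\ge\|\hat\Sigma-\Sigma\|_F/\sqrt d\ge\|Y-\theta\|_F/\sqrt d$. Taking the larger of $\eta/4$ and $r/48$ completes the proof.
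\end{proof}

\subsection*{Proof of Theorem \ref{thm:pilot}}
\begin{proof}
By Proposition \ref{prop:M}(i), the outcome of the test is $(\varepsilon/4,0)$-differentially private. Put $\gamma=22d/(M_0n)$. For $C_1$ large enough, \eqref{size} ensures that
\begin{equation}\label{large}
\frac1n\le\frac{M_0}5,\qquad e^{-M_0n\varepsilon/20}\le\min\{\delta/2,\tau\},\qquad\gamma(\sqrt{m\ell}+\ell)\le\frac\varepsilon{10},
\end{equation}
and that the first bound in \eqref{VC} is at most $\kappa$.

Let $\cD,\cD'$ be neighbors with empirical distributions $G,G'$, and denote the pilot by $\mathcal A$. Suppose first that $M(G)<M_0$. Then the test passes on $\cD$ with probability at most $\delta/2$, so
\[
\PP(\mathcal A(\cD)\in\mathcal O)\le1_{\{\perp\in\mathcal O\}}\PP(\text{test fails on }\cD)+\delta/2\le e^{\varepsilon/4}\PP(\mathcal A(\cD')\in\mathcal O)+\delta/2 .
\]

Suppose next that $M(G)\ge M_0$. Propositions \ref{prop:M}(ii) and \ref{prop:S}(iii) show that $M(G')>0$ and that $S=S(s_G)$ and $S'=S(s_{G'})$ satisfy $\dist(S,S')\le\gamma\le1$. Let $e^{\lambda_1},\dots,e^{\lambda_d}$ be the eigenvalues of $S^{-1/2}S'S^{-1/2}$, so that $\sum_j\lambda_j^2\le\gamma^2$. Under $S$, the log-likelihood ratio of $(Y_1,\dots,Y_m)$ for $S$ against $S'$ has the law of
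\[
\frac m2\sum_j(\lambda_j+e^{-\lambda_j}-1)+\sum_{i\le m,\,j\le d}\frac{e^{-\lambda_j}-1}2(\xi_{ij}^2-1),
\]
with independent standard normal $\xi_{ij}$. The first term is at most $m\gamma^2/2$, and $|e^{-\lambda_j}-1|/2\le|\lambda_j|$. For real coefficients $w_k$, the sum $\sum_kw_k(\xi_k^2-1)$ exceeds $2\|w\|\sqrt\ell+2\ell\max_k|w_k|$ with probability at most $e^{-\ell}$ (Boucheron et al., 2013, Example 2.12). By \eqref{large}, the log-likelihood ratio is therefore at most
\[
m\gamma^2/2+2\gamma\sqrt{m\ell}+2\gamma\ell\le\varepsilon/4
\]
outside an event of probability $\delta/2$. So the laws of $W$ on $\cD$ and $\cD'$ satisfy the $(\varepsilon/4,\delta/2)$ inequality. The test uses independent randomness, and the $(\varepsilon/2,\delta/2)$ inequality for $\mathcal A$ follows.

For accuracy, work on the event \eqref{VC}, where $\|G_n-F\|_\slab\le\eta_0+\kappa$. Proposition \ref{prop:M}(iii) gives $M(G_n)\ge2M_0$, so the test fails with probability at most $\tau$. It also shows that Proposition \ref{prop:S}(ii) applies to $s_{G_n}$ with $\beta=\log(a/\sqrt\kappa)$. Since $\sqrt d+\sqrt{2\log(1/\tau)}\le\sqrt{3q}\le\sqrt m/4$, \eqref{DS} gives $S(s_{G_n})/2\preceq W\preceq2S(s_{G_n})$ with probability at least $1-2\tau$. The claim follows with $K=2e^{C_0(1+\beta)}$.
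\end{proof}

\subsection*{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:kurt}}
\begin{proof}
The values of $\Delta$ in Examples 1 and 2 are valid for arbitrary data and do not depend on $W$. Hence the second stage is $\mu$-GDP for every value of $W$. As $\mu^2/2+\mu\sqrt{2\ell}\le\varepsilon/2$, it is $(\varepsilon/2,\delta/2)$-differentially private by (P3). Privacy follows from Theorem \ref{thm:pilot} and (P2).

Intersect the events of Theorems \ref{thm:general} and \ref{thm:pilot}. For the realized value of $W$, the matrix $\Sigma'=W^{-1/2}\Sigma W^{-1/2}$ satisfies Condition \ref{c:K}. The image of $F$ under $W^{-1/2}$ satisfies Condition \ref{c:ell}, respectively \eqref{kurt}, with $\Sigma'$ in place of $\Sigma$. The inequalities \eqref{VC} hold for the transformed data. So \eqref{ex1}, respectively \eqref{ex2}, applies, and Theorem \ref{thm:general} bounds $\|B_J-\Sigma'\|$ by the stated quantities. In the corollary we use that $v_n\le\alpha^2/\log^2(e/\alpha)$ and $\omega\le C\alpha$. To conclude, note that
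\[
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=\sup_{u\ne0}\Big|\frac{B_J[u]}{\Sigma'[u]}-1\Big|\le K\|B_J-\Sigma'\|.\qedhere
\]
\end{proof}

\section{Appendix: properties of the influence function}

\subsection*{Proof of Proposition \ref{prop:T}}
\begin{proof}
Write $k=40d/r$.

(i) Let $h=f'-f$, $f_t=f+th$ and $A_t=T_{B,r}(f_t)$. Let $P_t$ be the law of a pair $(u,\xi)$, with $u$ on the sphere and $\xi\in\{-1,1\}$, whose density with respect to the uniform law is proportional to $\exp\{k\xi(A_t[u]-f_t(u))\}$. The estimating equation for $A_t$ is
\[
k\,\EE_{P_t}[\xi uu^T]+r^{-2}(A_t-B)=0 .
\]
Its Jacobian is at least $r^{-2}$ times the identity, so $t\mapsto A_t$ is smooth by the implicit function theorem. Differentiate the equation in $t$ and take the inner product with $\dot A_t$. With $v=\Var_{P_t}(\xi\dot A_t[u])$ this gives
\[
k^2v+r^{-2}\|\dot A_t\|_F^2=k^2\Cov_{P_t}\big(\xi\dot A_t[u],\,\xi h(u)\big)\le k^2\sqrt v\,\|h\|_\infty\le k^2v+\tfrac14k^2\|h\|_\infty^2 .
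\]
The terms $k^2v$ cancel, leaving $\|\dot A_t\|_F\le kr\|h\|_\infty/2=20d\|h\|_\infty$. Integrate over $t\in[0,1]$.

(ii) Let $e_0=\|f-\Sigma[\cdot]\|_\infty$, $E=T_{B,r}(f)-\Sigma$ and $x=\|E\|$. Since $\|\Sigma-B\|_F^2\le dr^2$, the objective at $\Sigma$ is at most $ke_0+d/2$.

Let $w$ be a unit eigenvector of $E$ with eigenvalue $\pm x$. If $u$ is a unit vector with $\|u-w\|\le1/2$, then $(u^Tw)^2\ge3/4$, and so $|E[u]|\ge3x/4-x/4=x/2$. This cap has measure at least $5^{-d}$, because $5^d$ such caps cover the sphere. Using $\cosh t\ge e^{|t|}/2$, we see that the objective at its minimizer is at least $k(x/2-e_0)-d\log5-\log2$. Comparing the two values,
\[
x\le4e_0+\frac2k\Big(\frac d2+d\log5+\log2\Big)\le4e_0+\frac{5d}k=4e_0+\frac r8.\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition \ref{prop:M}}
\begin{proof}
Fix $u\ne0$. Put $\nu=G'-G$, $G_t=G+t\nu$, $\Delta=d_{TV}(G,G')$ and $M_t=M_{G_t}(u)$. The set of $t\in[0,1]$ with $G_t(u^Tx\ne0)>b$ is a relatively open interval. On it $M_t>0$, and $g_t=\log s_{G_t}(u)$ is smooth by the implicit function theorem. Write $\rho$ for $\rho(e^{-g_t}u^Tx)$. Its derivative with respect to $g_t$ is $-2\rho(1-\rho)$. Therefore
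\[
\dot g_t=\frac1{M_t}\int\rho\dd\nu,\qquad\dot M_t=2\int\rho(1-\rho)\dd\nu-4\dot g_t\int(1-2\rho)\rho(1-\rho)\dd G_t .
\]
Since $0\le\rho\le1$, we get $|\dot g_t|\le\Delta/M_t$ and $|\dot M_t|\le\Delta/2+2M_t|\dot g_t|\le5\Delta/2$. On the same interval,
\[
M_t\le2\int_{u^Tx\ne0}(1-\rho)\dd G_t=2\{G_t(u^Tx\ne0)-b\}.
\]
Outside it $M_t=0$. So $M_t$ is continuous on $[0,1]$, and hence $(5\Delta/2)$-Lipschitz there. Taking the infimum over $u$ proves (i). Under the hypothesis of (ii) we have $M_t\ge M(G)/2$ for all $t$ and $u$, and integrating $\dot g_t$ proves (ii).

For (iii), normalize $u$ so that $\Sigma[u]=1$, and write $z=|u^Tx|$ and $s=s_G(u)$. We have $G(z>1/a)\ge b+\kappa$ and $G(z\le a)\ge1-b+\kappa$. Thus $s$ exists, and its defining equation gives
\[
b\ge\frac{b+\kappa}{1+a^2s^2},\qquad1-b\ge\frac{1-b+\kappa}{1+a^2/s^2}.
\]
Hence $\sqrt\kappa/a\le s\le a/\sqrt\kappa$. The event $\{1/a<z\le a\}$ has probability at least $2\kappa$. On it $\rho(1-\rho)=(z/s+s/z)^{-2}\ge\kappa/(4a^4)$. This yields $M_G(u)\ge\kappa^2/a^4$.
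\end{proof}

\subsection*{Proof of Proposition \ref{prop:S}}
\begin{proof}
Write the middle term of \eqref{Lambda} as $2dN_s(A)$. It is convex, being an $L^d$ norm of a linear function of $A$. The last term is the logarithm of an integral of log-convex functions, and is convex too. The first term is strictly convex. So there is at most one minimizer.

\emph{Equivariance.} If $\psi$ is continuous away from the origin and positively homogeneous of degree $-d$, then polar coordinates give
\begin{equation}\label{polar}
\int\psi(R^Tu)\dd\sigma(u)=|\det R|^{-1}\int\psi\dd\sigma .
\end{equation}
All three integrands in \eqref{Lambda} have degree $-d$. Hence $\Lambda_{s(R^T\cdot)}(RAR^T)=\Lambda_s(A)-3\log|\det R|$. This proves (i) once existence is known.

\emph{Existence and bias.} By the last identity we may assume $\Sigma=I$, so that $e^{-\beta}\le s\le e^\beta$ on the sphere. Every gauge satisfies this for some $\beta$. We have
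\[
\int|u_1|^d\dd\sigma\ge\int u_1^{2d}\dd\sigma=\prod_{i=0}^{d-1}\frac{2i+1}{d+2i}\ge\frac{d!}{(3d)^d}\ge9^{-d}.
\]
Let $e^x$ and $e^y$ be the largest and smallest eigenvalues of $A$. Then $N_s(A)\ge e^{x-4\beta}/9$. Applying \eqref{polar} to $\psi(u)=\|u\|^dA[u]^{-d}$ with $R=A^{-1/2}$ gives
\[
\int A[u]^{-d}\dd\sigma=(\det A)^{-1/2}\int A^{-1}[u]^{d/2}\dd\sigma\ge9^{-d}e^{-d(x+y)/2}.
\]
It follows that
\[
\Lambda_s(A)/d\ge\tfrac29e^{x-4\beta}-\tfrac32x-\tfrac12y-\beta-\log9 .
\]
On the other hand $\Lambda_s(e^{-4\beta}I)/d\le9\beta+2$. Every $A$ with $\Lambda_s(A)\le\Lambda_s(e^{-4\beta}I)$ therefore satisfies
\[
\tfrac29e^{x-4\beta}-\tfrac32x-\tfrac12y\le10\beta+5 .
\]
Using $y\le x$, we first obtain $x\le C(1+\beta)$. The same inequality then gives $-y\le20\beta+10+3x\le C(1+\beta)$. This sublevel set is thus a compact subset of the positive definite cone, which proves existence and (ii).

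\emph{Sensitivity.} Let $h=\log s'-\log s$, $s_t=se^{th}$ and $A_t=S(s_t)$. The Hessian of $\Lambda_{s_t}$ is positive definite, so $A_t$ is smooth in $t$. The distance $\dist$ is the geodesic distance of the Riemannian metric $\|A^{-1/2}\dot AA^{-1/2}\|_F$ (Bhatia, 2007, Chapter 6). It suffices to bound this speed by $11d\|h\|_\infty$ at each $t$. The function $h$ is homogeneous of degree zero, so a linear change of variables preserves $\|h\|_\infty$. By (i) we may therefore assume that $A_t=I$ at the time considered.

Let $P_+$, $P_0$ and $P_-$ have densities with respect to $\sigma$ proportional to $s_t^{-3d}$, $s_t^{-d}$ and $s_t^d$. Put $N=N_{s_t}(I)$. The derivative of $\Lambda_{s_t}$ at $I$ in the direction $E\in\mathcal S$ is
\begin{equation}\label{Psi}
\Psi_t(E)=-\tr E+2dN\,\EE_+E[u]-d\,\EE_-E[u].
\end{equation}
At the time considered it vanishes for every $E$. Taking $E=I$ shows that $N=1$. The second derivative in the direction $E$ is then
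\[
Q(E)=\|E\|_F^2+2d(d-1)\Var_+(E[u])+d^2\Var_-(E[u])+d\,\EE_-\big(E[u]^2\big).
\]
Differentiating \eqref{Psi} in $t$, with the matrix held at $I$, gives
\[
\dot\Psi_t(E)=2d\dot N\,\EE_+E[u]-6d^2\Cov_+(E[u],h)-d^2\Cov_-(E[u],h),
\]
where $|\dot N|=|\EE_0h-3\EE_+h|\le4\|h\|_\infty$. We bound each term by $Q$. From $\Psi_t(E)=0$ and the Cauchy--Schwarz inequality,
\[
|2d\,\EE_+E[u]|=|\tr E+d\,\EE_-E[u]|\le\sqrt{2d\,Q(E)}\le d\sqrt{Q(E)} .
\]
Since $2d(d-1)\ge d^2$, both covariances are at most $\|h\|_\infty\sqrt{Q(E)}/d$ in absolute value. Thus
\[
|\dot\Psi_t(E)|\le(4+6+1)\,d\,\|h\|_\infty\sqrt{Q(E)} .
\]
Implicit differentiation of the estimating equation gives $Q(\dot A_t)=-\dot\Psi_t(\dot A_t)$. Consequently $\|\dot A_t\|_F\le Q(\dot A_t)^{1/2}\le11d\|h\|_\infty$, which proves (iii).
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
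\item Alabi, D., Kothari, P. K., Tankala, P., Venkat, P. and Zhang, F. (2023). Privately estimating a Gaussian: efficient, robust, and optimal. \emph{STOC}.
\item Ashtiani, H. and Liaw, C. (2022). Private and polynomial time algorithms for learning Gaussians and beyond. \emph{COLT}.
\item Asi, H., Duchi, J. C. and Talwar, K. (2025). On privately estimating a single parameter. arXiv:2503.17252.
\item Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. \emph{ICML}.
\item Avella-Medina, M. (2021). Privacy-preserving parametric inference: a case for robust statistics. \emph{J. Amer. Statist. Assoc.} 116. arXiv:1911.10167.
\item Bhatia, R. (2007). \emph{Positive Definite Matrices}. Princeton University Press.
\item Biswas, S., Dong, Y., Kamath, G. and Ullman, J. (2020). CoinPress: practical private mean and covariance estimation. \emph{NeurIPS}.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9.
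\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Brown, G., Hopkins, S. B. and Smith, A. (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. \emph{COLT}.
\item Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
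\item Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84.
\item D\"umbgen, L. and Tyler, D. E. (2005). On the breakdown properties of some multivariate M-functionals. \emph{Scand. J. Statist.} 32.
\item Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.
\item Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9.
\item Dwork, C., Talwar, K., Thakurta, A. and Zhang, L. (2014). Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. \emph{STOC}.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Gupta, A., Roth, A. and Ullman, J. (2012). Iterative constructions and private data release. \emph{TCC}.
\item Hopkins, S. B., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. \emph{STOC}.
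\item Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
\item Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. \emph{COLT}.
\item Kamath, G., Mouzakis, A. and Singhal, V. (2022). New lower bounds for private estimation and a generalized fingerprinting lemma. \emph{NeurIPS}.
\item Kothari, P. K., Manurangsi, P. and Velingker, A. (2022). Private robust estimation by stabilizing convex relaxations. \emph{COLT}.
\item Liu, X., Kong, W. and Oh, S. (2022). Differential privacy and robust statistics in high dimensions. \emph{COLT}.
\item Maronna, R. A., Stahel, W. A. and Yohai, V. J. (1992). Bias-robust estimators of multivariate scatter based on projections. \emph{J. Multivariate Anal.} 42.
\item Narayanan, S. (2023). Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
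\item Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Math. Program.} 103.
\end{list}}

\end{document}
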